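# Worst-Case CRPS Limits of Modular Conformal Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular conformal calibration (MCC; Marx et al., 2022) turns any base predictor into a calibrated distribution predictor. Its guarantee does not say how accurate the result can be, or which kind of base predictor to use. We study both questions for bounded labels, measuring the worst-case ratio between the continuous ranked probability score (CRPS) after recalibration and that of the true conditional distribution.

Suppose the base predictor reports a fixed, continuous, $K$-dimensional summary of the conditional distribution. We prove that every recalibration method then has ratio at least $\frac12\big(1+\sec\frac{\pi}{K+2}\big)$. A predictor of $K+1$ suitably placed quantiles does strictly better, so the optimal excess is asymptotically $\pi^2/(4K^2)$. In the large-sample limit of MCC, the excess is asymptotically at least four times larger for two classes of fixed calibration scores: scale-free scores on any such summary, and continuous scores on quantiles. The Gaussian and interval versions of MCC have unbounded ratio. Finally, a randomized algorithm that learns its score attains the asymptotically optimal excess, up to an additive $O(n^{-1/4})$ term, with calibration error $1/(n+1)$ from $2n$ examples.

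## 1. Introduction

Regression models usually describe an outcome with a handful of numbers, such as a mean, a standard deviation, or a few quantiles. Decisions often call for a whole distribution. Recalibration bridges the two by using held-out data to convert the model's output into probabilities that agree with observed frequencies (Kuleshov et al., 2018; Vovk et al., 2020).

Marx et al. (2022) organize these methods into the MCC framework, which combines a base predictor, a calibration score, and an interpolation algorithm. They prove that the calibration error is $O(1/n)$ whichever base predictor and score are used. For that very reason, their theorem cannot rank the choices. They compare them by experiment, and find that quantile predictors do best.

We therefore ask: *how accurate can a recalibrated model be when its base predictor has only $K$ outputs?*

To separate the type of prediction from the quality of training, we give the base predictor exact access to a fixed continuous summary of the conditional distribution. We take labels in $[0,1]$ and compare the CRPS after recalibration with the best possible CRPS, in the worst case over tasks. We make three contributions.

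1. We prove a lower bound for every continuous summary and every recalibration method. It implies that no such summary with $K$ outputs matches $K+1$ well-placed quantiles. An example with two outputs shows that $K+1$ cannot be replaced by $K$.
2. We compute exact large-sample ratios for the point, interval, Gaussian, and quantile algorithms of Marx et al. We also show that scale-free scores on any continuous summary, and continuous scores on quantiles, asymptotically lose at least a factor of four in excess CRPS.
3. We remove this factor with a learned, randomized score, while keeping calibration error $O(1/n)$. The construction combines MCC with the quantile tracker of Ding et al. (2025).

| Base predictor | Recalibration | Worst-case CRPS ratio |
|---|---|---|
| Mean or median | MCC, residue score | $2$ |
| Gaussian | MCC, z-score or cdf score | $\infty$ |
| Interval (two quantiles) | MCC, interval score | $\infty$ |
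| $K\ge2$ quantiles at levels $\frac{k-1/2}{K}$ | MCC, quantile score | $\frac{2K+3}{2K-1}$ |
| Best $K$ quantiles | MCC, best fixed continuous score | $1+\frac{\pi^2+o(1)}{K^2}$ |
| Any $K$ continuous outputs | MCC, any scale-free score | $\ge 2\sec\frac{\pi}{K+2}-1$ |
| Best $K$ quantiles | MCC, learned score | $\sec^2\frac{\pi}{2K+2}$ |
| Any $K$ continuous outputs | Any method | $\ge\frac12\big(1+\sec\frac{\pi}{K+2}\big)$ |

*Table 1. Ratios for ideally trained base predictors and unlimited calibration data. The last two expressions are both $1+\pi^2/(4K^2)+O(K^{-3})$.*

## 2. Background

Let $\mathcal P$ be the set of continuous CDFs whose support is an interval inside $[0,1]$. A *task* is a joint distribution of $(X,Y)$ whose conditional CDFs $F_x$ belong to $\mathcal P$. Examples are drawn i.i.d. from the task. A distribution predictor $H$ assigns a CDF $H[x]$ to each $x$.

Write $v(a)=a(1-a)$ and $B(F)=\int v(F(y))\,dy$, and let $\|\cdot\|$ be the $L^2$ norm. Expanding the square gives

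$$
\mathrm{CRPS}(H):=\mathbb E\int\big(H[X](y)-\mathbf 1\{Y\le y\}\big)^2dy
=\underbrace{\mathbb E\,B(F_X)}_{\mathrm{CRPS}^*}+\mathbb E\,\|H[X]-F_X\|^2. \tag{1}
$$

Expectations include the calibration data and any randomness in $H$. We also use the pinball loss $\rho_u(t)=t(u-\mathbf 1\{t<0\})$. For a CDF $G$ with finite mean (Laio and Tamea, 2007; Gneiting and Ranjan, 2011),

$$
\int\big(G(t)-\mathbf 1\{y\le t\}\big)^2dt=2\int_0^1\rho_u\big(y-G^{-1}(u)\big)\,du. \tag{2}
$$

**Definition 1.** A *prediction type* with $K\ge1$ outputs is a map $T:\mathcal P\to\mathbb R^K$ that is continuous under weak convergence. Its *ideal base predictor* is $f(x)=T(F_x)$.

**Example 1 (Common types).** With unlimited data and capacity, squared loss gives the mean, Gaussian log loss gives the mean and standard deviation, and pinball loss gives quantiles. All are continuous on $\mathcal P$. So is the minimizer of the expectation of any jointly continuous loss over a compact set of outputs, provided that it is unique.

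A *wrapper* is a distribution predictor that sees the test example only through $f(X)$. It may be randomized, may use calibration data, and may even know the task. The *ratio* of a prediction type is

$$
R(T)=\sup_{\text{tasks}}\ \inf_{\text{wrappers }H}\ \frac{\mathrm{CRPS}(H)}{\mathrm{CRPS}^*}.
$$

We call $R(T)-1$ the *excess*.

**Calibration.** A predictor is $\epsilon$-*calibrated* if $|\Pr(H[X](Y)\le p)-p|\le\epsilon$ for all $p\in[0,1]$. MCC chooses a score $\varphi(r,y)$ that is strictly increasing in $y$, and predicts $q(\varphi(f(x),y))$, where $q$ interpolates the ranks of $n$ held-out scores. With linear interpolation it is $1/(n+1)$-calibrated (Marx et al., 2022, Theorem 1).

As $n$ grows, $q$ converges uniformly to the CDF $\Psi$ of $\varphi(f(X),Y)$. We evaluate a fixed score through this limit:

$$
H_\varphi[x](y)=\Psi\big(\varphi(f(x),y)\big),\qquad
R(T,\varphi)=\sup_{\text{tasks}}\frac{\mathrm{CRPS}(H_\varphi)}{\mathrm{CRPS}^*}\ \ge R(T).
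$$

**Related Work.** The closest study of accuracy after conformal recalibration is that of Manokhin (2026). It identifies the log-score regret of residual and normalized scores. It also shows that pooling examples of different scales can increase the CRPS, by 30.5% in one example. Our bounds for fixed scores take this mechanism to its extreme. Our main lower bound has a different cause, since it holds for every wrapper.

Bröcker (2012) relates the members of a CRPS-optimal ensemble to quantiles, and Bracher et al. (2021) approximate the CRPS by pinball losses at roughly equally spaced levels. The arcsine spacing used below is familiar from online learning (Kotłowski et al., 2016) and quantile sketches (Dunning and Ertl, 2019).

Elicitation complexity (Frongillo and Kash, 2021) and omniprediction for regression (Gopalan et al., 2024) also count the statistics needed for downstream use, with exact recovery or additive error as the goal. Applying the Borsuk–Ulam theorem to continuous encodings is a standard idea in nonlinear approximation (DeVore et al., 1989). Our contribution is a sphere of distributions that yields the sharp leading constant for relative CRPS.

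## 3. A Lower Bound for Every Prediction Type

A wrapper must give the same forecast to two conditional distributions that have the same summary. In this section we find two such distributions that are far apart relative to their own spread. We begin with one output.

### 3.1 Warm-up

The following sketch uses step functions, which the proof smooths.

1. Split $[0,1)$ into a left piece and a right piece. Let a CDF equal $0$ or $\frac12$ on the left piece, and $\frac12$ or $1$ on the right piece. Its *opposite* makes the other choice on both pieces.
2. A choice can be switched continuously when its piece has length zero. We can therefore move continuously from a CDF to its opposite. Along the way, the difference between the summary of the current CDF and that of its opposite changes sign, so it vanishes somewhere.
3. Make that pair the two equally likely conditional distributions. On each piece, the best common forecast has squared error $\frac1{16}$, while the average of $v$ is $\frac18$. By (1), the ratio is $\frac32$.

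### 3.2 The General Bound

With $K$ outputs we use $K+1$ pieces, whose signed lengths form a $K$-sphere. We have no control over the lengths at which two opposite summaries agree. We therefore choose the heights so that every piece gives the same ratio.

**Theorem 1.** *Every prediction type $T$ with $K$ outputs satisfies*

$$
R(T)\ \ge\ \frac12\Big(1+\sec\frac{\pi}{K+2}\Big).
$$

*The bound holds even if we restrict to tasks with two equally likely feature values.*

All proofs are in Appendix A. The theorem does not require the wrapper to be calibrated, and more calibration data cannot overcome it.

## 4. Comparing Recalibration Algorithms

We now compare specific design choices with Theorem 1, first for the base predictor and then for the score.

### 4.1 The Base Predictor

**Quantile Prediction.** Fix levels $0=\alpha_0<\alpha_1<\dots<\alpha_K<\alpha_{K+1}=1$. Let $Q_\alpha$ report the quantiles at $\alpha_1,\dots,\alpha_K$. Write $\alpha_k=\sin^2\theta_k$ with $\theta_k\in[0,\pi/2]$, and set $\Delta_k=\theta_{k+1}-\theta_k$. An elementary calculation gives our benchmark.

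**Proposition 1.** *We have $R(Q_\alpha)=\max_{0\le k\le K}\sec^2\Delta_k$. With $f_0=-\infty$ and $f_{K+1}=\infty$, this ratio is guaranteed by the wrapper*

$$
A[x](y)=p_k:=\frac{\sin\theta_k\,\sin\theta_{k+1}}{\cos\Delta_k}\qquad\text{for } f_k(x)\le y<f_{k+1}(x). \tag{3}
$$

The $\Delta_k$ sum to $\pi/2$, so the best choice is the *Chebyshev levels* $\alpha_k=\sin^2\frac{k\pi}{2K+2}$.

**Corollary 1.** *Every prediction type with $K$ outputs has a strictly larger ratio than $K+1$ quantiles at Chebyshev levels. The infimum of $R(T)$ over types with $K$ outputs is $1+\pi^2/(4K^2)+O(K^{-3})$.*

Thus a search over all continuous summaries saves less than one output compared with quantiles. It can nevertheless save something.

**Proposition 2.** *There is a prediction type with two outputs and $R(T)\le\frac97$. Every pair of quantiles has ratio at least $\frac43$.*

**Moment Prediction.** Call $T$ a *moment type* if it is a function of finitely many expectations $\int g_i\,dF$ with $g_i\in C^2[0,1]$. The mean and the Gaussian predictor are examples.

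**Proposition 3.** *Every moment type has $R(T)\ge2$. The mean with the residue score $y-f(x)$ has $R(T,\varphi)=2$.*

In the worst case, then, no finite list of moments improves on the mean alone.

### 4.2 The Calibration Score

**Scale-Free Scores.** For $Y\sim F$ and $0<c\le1$, let $F^c$ be the CDF of $cY$. Call $\varphi$ *scale-free* for $T$ if

$$
\varphi(T(F^c),cy)=\varphi(T(F),y)\qquad\text{for all }F,\ c,\ y.
$$

Three scores of Marx et al. have this property: the z-score, the cdf score of a Gaussian predictor, and the interval score $(y-f_1)/(f_2-f_1)$ on two quantiles.

Such a score lets frequent examples with very little noise determine the shape of every forecast. The rare noisy examples, which account for almost all of the CRPS, inherit that shape.

**Theorem 2.** *If $T$ is a prediction type with $K$ outputs and $\varphi$ is scale-free for $T$, then*

$$
R(T,\varphi)\ \ge\ 2\sec\frac{\pi}{K+2}-1.
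$$

*If, in addition, $T$ is a moment type or a quantile type, then $R(T,\varphi)=\infty$.*

**Scores for Quantiles.** The score $\varphi_{\rm quantile}$ of Marx et al. is continuous and piecewise linear in $y$. It equals $\alpha_k$ at $f_k(x)$, is linear between consecutive quantiles, and has slope one outside $[f_1(x),f_K(x)]$. Because its tails are not rescaled, its ratio is finite.

**Theorem 3.** *(a) For any levels,*

$$
R(Q_\alpha,\varphi_{\rm quantile})=1+\max\left\{\frac{\alpha_1}{1-\alpha_1},\ \frac{1-\alpha_K}{\alpha_K},\ \max_{1\le k<K}\frac{(\alpha_{k+1}-\alpha_k)^2}{\min\{v(\alpha_k),v(\alpha_{k+1})\}}\right\}.
$$

*For the median this is $2$. For $\alpha_k=(k-\frac12)/K$ with $K\ge2$ it is $\frac{2K+3}{2K-1}$.*

*(b) The infimum of $R(Q_\alpha,\varphi)$ over all choices of $K$ levels and all fixed scores continuous in $y$ is $1+(\pi^2+o(1))/K^2$. The score $\varphi_{\rm quantile}$ achieves this with suitable levels.*

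So the score of Marx et al. is asymptotically optimal in its class, but their equally spaced levels give excess of order $1/K$ instead of $1/K^2$.

## 5. Towards Optimal Recalibration

The wrapper (3) has the asymptotically optimal excess at Chebyshev levels, but it need not be calibrated. In this section we calibrate it at a vanishing cost in CRPS.

The first stage is the multi-level quantile tracker of Ding et al. (2025), restricted to $[0,1]$. They prove long-run coverage and no-regret guarantees for it, and our proof uses their "inward flow" property. We turn the tracker into a score by selecting a random iterate, as in the usual online-to-batch conversion, and then apply MCC.

Set $m=\lceil\sqrt n\rceil$, $\eta=n^{-1/4}$, and $\tau_j=(j-\frac12)/m$. Let $\Pi$ be Euclidean projection onto $C=\{z\in\mathbb R^m:0\le z_1\le\dots\le z_m\le1\}$.

> **Algorithm 1: MCC with a learned score**
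>
> **Input:** a distribution predictor $A$ supported on $[0,1]$, and $2n$ examples.
>
> 1. Let $a(x)=(A[x]^{-1}(\tau_j))_{j\le m}$ and $b^1=0$. For $t=1,\dots,n$, set
> $$z^t(x)=\Pi(a(x)+b^t),\qquad g^t_j=\mathbf 1\{Y_t<z^t_j(X_t)\}-\tau_j,\qquad b^{t+1}=b^t-\eta g^t.$$
> 2. Give each remaining example, and each test example, its own independent uniform index $J\in\{1,\dots,n\}$. Define
> $$\varphi(x,J,y)=\frac{\#\{j:z^J_j(x)\le y\}+y}{m+1}.$$
> 3. Sort the scores of the last $n$ examples into $S_{(1)}<\dots<S_{(n)}$. Let $q$ be the CDF that interpolates linearly through $(0,0)$, the points $(S_{(i)},\frac{i}{n+1})$, and $(1,1)$.
>
> **Return:** $H[x](y)=q(\varphi(x,J,y))$.

**Theorem 4.** *For every task and every fixed $A$ supported on $[0,1]$, Algorithm 1 is $\frac1{n+1}$-calibrated and*

$$
\mathrm{CRPS}(H)\le\mathrm{CRPS}(A)+13\,n^{-1/4}.
$$

Applying this to (3) also tells us how to train the base predictor. For Chebyshev levels, put $\Delta=\frac{\pi}{2K+2}$ and define the weighted pinball risk

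$$
L(f)=2\tan\Delta\sum_{k=1}^K\sin(2k\Delta)\ \mathbb E\,\rho_{\alpha_k}\big(Y-f_k(X)\big).
$$

Let $L^*$ be its minimum, which the true conditional quantiles attain.

**Corollary 2.** *Let $f$ be any fixed base predictor with $0\le f_1\le\dots\le f_K\le1$. Algorithm 1, applied to (3) at Chebyshev levels, is a $\frac1{n+1}$-calibrated wrapper with*

$$
\mathrm{CRPS}(H)\le\sec^2\!\Big(\frac{\pi}{2K+2}\Big)\,\mathrm{CRPS}^*+\big(L(f)-L^*\big)+13\,n^{-1/4}.
$$

| | $K=2$ | $K=4$ | $K=7$ | $K=10$ |
|---|---|---|---|---|
| Quantile MCC of Marx et al. | 2.333 | 1.571 | 1.308 | 1.211 |
| Chebyshev levels with Algorithm 1 | 1.333 | 1.106 | 1.040 | 1.021 |
| Lower bound of Theorem 1 | 1.207 | 1.077 | 1.032 | 1.018 |

*Table 2. Worst-case ratios with ideal training and $n\to\infty$, at the values of $K$ used by Marx et al. Three Chebyshev quantiles already give 1.172, which is below every entry of the first row.*

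## 6. Discussion

For worst-case CRPS, there is little to gain from new continuous prediction types, since quantiles are within one output of optimal. The larger gains come from moving the quantile levels and from learning the calibration score.

These results have limits. The lower bounds concern summaries fixed before the task is chosen, and do not apply to representations trained jointly with the wrapper. Worst-case ratios need not predict the ranking on a particular dataset. Algorithm 1 produces randomized forecasts with atoms, so we make no claim about its log loss.

Two questions remain open. One is the exact optimal ratio for a given $K\ge2$; for $K=2$ it lies between $(1+\sqrt2)/2$ and $9/7$. The other is whether a fixed score outside the classes of Theorems 2 and 3 can avoid the factor of four.

## A. Proofs

### A.1 Two Kinds of Task

**Lemma 1.** *Let $F,G\in\mathcal P$.*

*(a) If $T(F)=T(G)$ and $0<w<1$, then*

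$$
R(T)\ge1+\frac{w(1-w)\|F-G\|^2}{wB(F)+(1-w)B(G)}.
$$

*(b) Consider a task in which $X=1$ has probability $\varepsilon$ and conditional CDF $F$, while otherwise $X=0$ and $Y\in[0,\varepsilon^2]$. Then*

$$
\big(R(T,\varphi)-1\big)\big(B(F)+\varepsilon\big)\ge\int_0^1\big(H_\varphi[1]-F\big)^2dy.
$$

*(c) If $T(F)=T(G)$ and $\varphi$ is scale-free, then $R(T,\varphi)\ge1+\|F-G\|^2/B(F)$.*

*Proof.* (a) Let the conditional CDF be $F$ with probability $w$ and $G$ otherwise. The base prediction is constant, so the forecast is independent of $X$. For every real $h$,

$$
w(h-F(y))^2+(1-w)(h-G(y))^2\ge w(1-w)(F(y)-G(y))^2.
$$

Integrate and apply (1).

(b) Here $\mathrm{CRPS}^*\le\varepsilon B(F)+\varepsilon^2$. The last term of (1) is at least $\varepsilon$ times the displayed integral.

(c) In (b), give $X=0$ the conditional CDF $G^c$ with $c=\varepsilon^2$. Its score has the law of $\varphi(T(F),Y')$ with $Y'\sim G$. Since the score is strictly increasing, $H_\varphi[1]=\varepsilon F+(1-\varepsilon)G$. Let $\varepsilon\to0$. ∎

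### A.2 Proof of Theorem 1

The Borsuk–Ulam theorem states that a continuous map from the $K$-sphere to $\mathbb R^K$ takes the same value at some pair of antipodal points (Matoušek, 2003). By radial projection, it applies to

$$
\mathbb S=\Big\{t\in\mathbb R^{K+1}:\sum_{k=0}^K|t_k|=1\Big\}.
$$

**Lemma 2.** *Let $T$ be a prediction type with $K$ outputs, and let $d<\sec\frac{\pi}{K+2}-1$. There are $F,G\in\mathcal P$ with $T(F)=T(G)$ and*

$$
\|F-G\|^2\ge d\,\big(B(F)+B(G)\big).
$$

*Proof.* **Heights.** Put $\omega=\pi/(K+2)$, and for $k=0,\dots,K+1$ define

$$
u_k=\frac{\cos((k+\frac12)\omega)}{\cos(\omega/2)},\qquad \beta_k=\frac{1-u_k}2.
$$

Then $0=\beta_0<\beta_1<\dots<\beta_{K+1}=1$. Write $s=u_k^2+u_{k+1}^2$. The identity

$$
\cos^2\psi+\cos^2(\psi+\omega)-2\cos\psi\cos(\psi+\omega)\cos\omega=\sin^2\omega
$$

gives $s-2u_ku_{k+1}\cos\omega=2-2\cos\omega$. Rearranging, $(u_k-u_{k+1})^2=(\sec\omega-1)(2-s)$. Since $v(\beta_k)=(1-u_k^2)/4$, we obtain

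$$
(\beta_{k+1}-\beta_k)^2=(\sec\omega-1)\big(v(\beta_k)+v(\beta_{k+1})\big),\qquad k=0,\dots,K. \tag{4}
$$

**The sphere.** For $t\in\mathbb S$, split $[0,1)$ into consecutive intervals $I_0,\dots,I_K$, closed on the left and open on the right, of lengths $|t_0|,\dots,|t_K|$. On $I_k$, let $G_t$ equal $\beta_{k+1}$ if $t_k>0$ and $\beta_k$ if $t_k<0$. Let it equal $0$ on $(-\infty,0)$ and $1$ on $[1,\infty)$. This is a CDF.

The map $t\mapsto G_t$ is weakly continuous. Indeed, if $y$ is interior to some $I_k$, then $G_{t'}(y)=G_t(y)$ for all $t'$ close to $t$.

The CDFs $G_t$ and $G_{-t}$ use the same intervals and opposite heights. Integrating (4) gives

$$
\|G_t-G_{-t}\|^2=(\sec\omega-1)\big(B(G_t)+B(G_{-t})\big). \tag{5}
$$

Moreover, for every $t$,

$$
B(G_t)+B(G_{-t})\ge\min_k\big(v(\beta_k)+v(\beta_{k+1})\big)>0. \tag{6}
$$

**Smoothing.** Let $Z\sim G_t$, and let $U$ be independent and uniform on $[0,1]$. Let $G_{t,\varepsilon}$ be the mixture of the law of $(1-\varepsilon)Z+\varepsilon U$, with weight $1-\varepsilon$, and the law of $U$, with weight $\varepsilon$. It belongs to $\mathcal P$ and is weakly continuous in $t$.

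The natural coupling moves $Z$ by at most $2\varepsilon$ in expectation, so $\int|G_{t,\varepsilon}-G_t|\le2\varepsilon$. Smoothing therefore changes each $B$ in (5) by at most $2\varepsilon$, and the squared norm by at most $8\varepsilon$.

By the Borsuk–Ulam theorem, $T(G_{t,\varepsilon})=T(G_{-t,\varepsilon})$ for some $t$. By (5) and (6), this pair has the required property once $\varepsilon$ is small enough. ∎

Now apply Lemma 1(a) with $w=\frac12$. It gives $R(T)\ge1+d/2$. Letting $d$ increase to $\sec\omega-1$ proves Theorem 1. ∎

### A.3 Proofs of Proposition 1 and Corollary 1

**Upper bound.** The addition formulas give

$$
p_k-\alpha_k=\tan\Delta_k\sqrt{v(\alpha_k)},\qquad
\alpha_{k+1}-p_k=\tan\Delta_k\sqrt{v(\alpha_{k+1})}. \tag{7}
$$

Hence $p_k\in[\alpha_k,\alpha_{k+1}]$, $p_0=0$, and $p_K=1$, so (3) is a CDF.

The function $u\mapsto(u-p_k)^2-\tan^2\Delta_k\,v(u)$ is convex. By (7) it vanishes at $\alpha_k$ and $\alpha_{k+1}$, so it is nonpositive between them. For $f_k(x)\le y<f_{k+1}(x)$ we have $F_x(y)\in[\alpha_k,\alpha_{k+1}]$. Integrating gives

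$$
\|A[x]-F_x\|^2\le\max_k\tan^2\Delta_k\cdot B(F_x),
$$

and (1) gives the upper bound.

**Lower bound.** For $0\le z_0<\dots<z_{K+1}\le1$ and $\gamma>0$, define $F_{z,\gamma}\in\mathcal P$ by

$$
F_{z,\gamma}(y)=\alpha_k+(\alpha_{k+1}-\alpha_k)\Big(\frac{y-z_k}{z_{k+1}-z_k}\Big)^{\gamma},\qquad z_k\le y\le z_{k+1}. \tag{8}
$$

Its quantiles are $z_1,\dots,z_K$ for every $\gamma$. On $(z_k,z_{k+1})$ it tends to $\alpha_k$ as $\gamma\to\infty$, and to $\alpha_{k+1}$ as $\gamma\to0$.

Fix $k$ and write $a=\alpha_k$, $b=\alpha_{k+1}$. Apply Lemma 1(a) to $F_{z,\gamma}$ and $F_{z,1/\gamma}$. Let $\gamma\to\infty$, and then let $z_{k+1}-z_k\to1$. This gives

$$
R(Q_\alpha)-1\ge\sup_{0<w<1}\frac{(b-a)^2}{v(a)/(1-w)+v(b)/w}
=\frac{(b-a)^2}{\big(\sqrt{v(a)}+\sqrt{v(b)}\big)^2}=\tan^2\Delta_k.
$$

The last equality follows by adding the two equations in (7). ∎

For Corollary 1, let $\omega=\pi/(K+2)$. The ratio of $K+1$ Chebyshev quantiles is

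$$
\sec^2\frac\omega2=\frac2{1+\cos\omega}<\frac{1+\sec\omega}2,
$$

because $(1+\cos\omega)^2>4\cos\omega$. The lower bound of Theorem 1 and the upper bound $\sec^2\frac{\pi}{2K+2}$ both expand to $1+\pi^2/(4K^2)+O(K^{-3})$. ∎

### A.4 Proof of Proposition 2

Two quantiles have ratio at least $\sec^2(\pi/6)=\frac43$ by Proposition 1. For the construction, we first treat two-point distributions and then combine them.

Let $Z$ take the values $-9,0,8,17$ with probabilities $\frac19,\frac7{18},\frac7{18},\frac19$, and let $W$ be its quantile function. Let $D_p$ put mass $p$ at $0$ and mass $1-p$ at $1$. We approximate $D_p$ by the law $H_p$ of $\mu(p)+\sigma(p)Z$, chosen as follows.

| Range of $p$ | $\mu(p)+\sigma(p)Z$ | Squared $L^2$ distance from $D_p$ |
|---|---|---|
| $[0,\frac29]$ | $1$ | $p^2$ |
| $(\frac29,\frac13]$ | $(Z+9)/17$ | $\frac1{17}\big(9(p-\frac19)^2+8(p-\frac12)^2+\frac19\big)$ |
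| $(\frac13,\frac23]$ | $Z/8$ | $(p-\frac12)^2+\frac1{36}$ |
| $(\frac23,\frac79]$ | $Z/17$ | $\frac1{17}\big(9(p-\frac89)^2+8(p-\frac12)^2+\frac19\big)$ |
| $(\frac79,1]$ | $0$ | $(1-p)^2$ |

Each entry is at most $\frac27v(p)$ on its range. By convexity and symmetry, it suffices to check three points.

- At $p=0$, both sides vanish.
- At $p=\frac29$, the first two entries equal $\frac4{81}=\frac27v(p)$.
- At $p=\frac13$, the second and third entries are $\frac7{153}$ and $\frac1{18}$, and $\frac27v(p)=\frac4{63}$ exceeds both.

Thus the expected CRPS of $H_p$ under $D_p$ is at most $\frac97v(p)$.

Now let $F\in\mathcal P$ have quantile function $Q$, which extends continuously to $[0,1]$. Define $T(F)=(\mu_F,\sigma_F)$ by

$$
\mu_F=Q(0)+\int\mu\,dQ=\tfrac8{17}Q(\tfrac29)+\tfrac9{17}Q(\tfrac13),\qquad \sigma_F=\int\sigma\,dQ\ge0.
$$

Both are linear combinations of the quantiles at $\frac29,\frac13,\frac23,\frac79$, so $T$ is continuous. The wrapper predicts the law of $\mu_F+\sigma_FZ$. We have

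$$
Q(s)-\mu_F-\sigma_FW(u)=\int\big(\mathbf 1\{s>p\}-\mu(p)-\sigma(p)W(u)\big)\,dQ(p).
$$

Apply $2\rho_u$, which is convex and positively homogeneous, and integrate over $(s,u)\in(0,1)^2$. Since $s\mapsto\mathbf 1\{s>p\}$ is the quantile function of $D_p$, equation (2) bounds the wrapper's expected CRPS under $F$ by

$$
\int\tfrac97v(p)\,dQ(p)=\tfrac97B(F).\qquad∎
$$

### A.5 Proofs of Proposition 3 and Theorem 2

**Two distributions with equal moments.** For small $\delta>0$, let $U$ be uniform on $[-\delta^2,\delta^2]$, and let $\xi$ be an independent uniform sign. Let $\nu_0$ and $\nu_1$ be the laws of $\frac12+U$ and $\frac12+\delta\xi+U$.

On the finite-dimensional space $V$ spanned by $1$ and the $g_i$, the functional $g\mapsto\int g\,d(\nu_1-\nu_0)$ has norm $O(\delta^2)$ by Taylor's theorem. It is therefore represented in $L^2[0,1]$ by some $h\in V$ with $\sup|h|\le c\delta^2$, where $c>0$ does not depend on $\delta$. Taking $g=1$ shows that $\int h=0$.

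With $\kappa=2c\delta^2$, define two probability measures on $[0,1]$:

$$
dF=(1-\kappa)(d\nu_0+h\,dy)+\kappa\,dy,\qquad dG=(1-\kappa)\,d\nu_1+\kappa\,dy.
$$

Both have positive densities and give the same integral to every $g_i$, so $T(F)=T(G)$. Their CDFs are within $O(\delta^2)$ in $L^1$ of those of $\frac12$ and $\frac12+\delta\xi$, respectively. Hence

$$
B(F)=O(\delta^2),\qquad B(G)=\tfrac\delta2+O(\delta^2),\qquad \|F-G\|^2=\tfrac\delta2+O(\delta^2). \tag{9}
$$

*Proof of Proposition 3.* Lemma 1(a) and (9) give $R(T)\ge1+w$ as $\delta\to0$. Let $w\to1$.

For the upper bound, recall that $B(F)$ is half the mean absolute difference of two independent draws from $F$. Let $S=Y-\mathbb E[Y\mid X]$, let $S'$ be an independent copy of $S$, and let $Y'$ be a conditionally independent copy of $Y$ given $X$. Translation invariance of the CRPS and Jensen's inequality give

$$
\mathrm{CRPS}(H_\varphi)=B(\Psi)=\tfrac12\mathbb E|S-S'|\le\mathbb E|S|\le\mathbb E|Y-Y'|=2\,\mathrm{CRPS}^*.\qquad∎
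$$

*Proof of Theorem 2.* Take the pair from Lemma 2 with $d>0$, ordered so that $B(F)\le B(G)$. Lemma 1(c) gives $R(T,\varphi)\ge1+2d$, which proves the first claim.

For a moment type, Lemma 1(c) and (9) give a lower bound that diverges as $\delta\to0$.

For a quantile type, use (8) with $\gamma=1$ and $z_k=k\delta$ for $k\le K$. Take $z_{K+1}=(K+1)\delta$ for $F$ and $z_{K+1}=1$ for $G$. The quantiles agree, $B(F)\to0$, and $\|F-G\|^2\to(1-\alpha_K)^2/3$. Apply Lemma 1(c) again. ∎

### A.6 Proof of Theorem 3

Write $\ell_k=\alpha_{k+1}-\alpha_k$.

**Part (a), upper bound.** For $1\le k\le K$ we have $\Psi(\alpha_k)=\Pr(Y\le f_k(X))=\alpha_k$. So between $f_k(x)$ and $f_{k+1}(x)$, both $H_\varphi[x]$ and $F_x$ lie in $[\alpha_k,\alpha_{k+1}]$. Their squared difference is at most $\ell_k^2$, while $v(F_x)\ge\min\{v(\alpha_k),v(\alpha_{k+1})\}$ by concavity.

For the upper tail, put $Z_t=1-F_X(f_K(X)+t)\in[0,1-\alpha_K]$ for $t>0$. Then $H_\varphi[x](f_K(x)+t)=1-\mathbb EZ_t$. The expected squared error at offset $t$ is

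$$
\operatorname{Var}Z_t\le\mathbb EZ_t^2\le\frac{1-\alpha_K}{\alpha_K}\,\mathbb E\,v(Z_t).
$$

The lower tail is symmetric. Integrating over all regions gives the upper bound.

**Part (a), lower bound.** The two tail terms equal $\tan^2\Delta_0$ and $\tan^2\Delta_K$, so Proposition 1 covers them.

For $1\le k<K$, use Lemma 1(b) with conditional CDFs $F_{z,\gamma}$ at $X=1$ and $F_{\varepsilon^2z,1/\gamma}$ at $X=0$. On $(z_k,z_{k+1})$,

$$
H_\varphi[1]=\varepsilon F_{z,\gamma}+(1-\varepsilon)F_{z,1/\gamma}.
$$

Let $\varepsilon\to0$, then let $\gamma\to\infty$ or $\gamma\to0$, and finally let $z_{k+1}-z_k\to1$. The two choices give excess at least $\ell_k^2/v(\alpha_k)$ and $\ell_k^2/v(\alpha_{k+1})$.

For $\alpha_k=(k-\frac12)/K$ with $K\ge2$, the tail terms are $\frac1{2K-1}$ and the largest interior term is $\frac4{2K-1}$.

**Part (b), a constraint on neighboring levels.** Fix a score continuous in $y$, and suppose $r=R(Q_\alpha,\varphi)-1$ is finite. Fix $1\le k<K$. Choose $z$ with $z_{k+1}-z_k\ge1-\varepsilon$, put $z'=\varepsilon^2z$, and use the same tasks as above.

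Write $\varphi_1(y)$ and $\varphi_0(y)$ for the scores at $X=1$ and $X=0$. They do not depend on $\gamma$, because the quantiles do not. Set $s_j=\varphi_0(z'_j)$ for $1\le j\le K$. Let $\lambda_1,\lambda_2,\lambda_3$ be the lengths of the parts of $(z_k,z_{k+1})$ on which

$$
\varphi_1<s_k,\qquad s_k<\varphi_1<s_{k+1},\qquad \varphi_1>s_{k+1},
$$

respectively. By strict monotonicity, these lengths sum to $z_{k+1}-z_k$.

Suppose $\varphi_1(y)<s_j$. By continuity, some $y'\in(z'_{j-1},z'_j)$ has $\varphi_0(y')>\varphi_1(y)$. Then

$$
H_\varphi[1](y)\le\varepsilon+F_{z',1/\gamma}(y')\longrightarrow\varepsilon+\alpha_{j-1}\qquad(\gamma\to0).
$$

In this limit $F_{z,\gamma}\to\alpha_{k+1}$ on $(z_k,z_{k+1})$. Lemma 1(b) and Fatou's lemma give

$$
r\big(v(\alpha_{k+1})+2\varepsilon\big)\ge\lambda_1(\ell_{k-1}+\ell_k-\varepsilon)_+^2+\lambda_2(\ell_k-\varepsilon)_+^2.
$$

Similarly, if $\varphi_1(y)>s_j$, then some $y'\in(z'_j,z'_{j+1})$ has $\varphi_0(y')<\varphi_1(y)$. As $\gamma\to\infty$, this gives $\liminf H_\varphi[1](y)\ge\alpha_{j+1}-\varepsilon$, while $F_{z,\gamma}\to\alpha_k$. Hence

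$$
r\big(v(\alpha_k)+2\varepsilon\big)\ge\lambda_2(\ell_k-\varepsilon)_+^2+\lambda_3(\ell_k+\ell_{k+1}-\varepsilon)_+^2.
$$

Add the two inequalities, use $\lambda_1+\lambda_2+\lambda_3\ge1-\varepsilon$, and let $\varepsilon\to0$:

$$
\min\big\{(\ell_{k-1}+\ell_k)^2,\ 2\ell_k^2,\ (\ell_k+\ell_{k+1})^2\big\}\le r\big(v(\alpha_k)+v(\alpha_{k+1})\big). \tag{10}
$$

**Part (b), counting the levels.** We show that $\liminf K\sqrt r\ge\pi$ along any sequence of levels and scores with $K\to\infty$. We may assume $r\to0$. Proposition 1 gives $\ell_k\le\tan\Delta_k\le\sqrt r$ for every $k$.

Fix a closed interval $I\subset(0,1)$, and put $\sigma=(r\max_Iv)^{1/2}$. Let $N$ be the number of cells $[\alpha_k,\alpha_{k+1}]$ contained in $I$. Their total length is at least $|I|-2\sqrt r$.

Call a cell *long* if its length exceeds $\sigma$, and *short* otherwise. By (10), each long cell in $I$ has a neighbor such that their lengths sum to at most $\sqrt2\sigma$. That neighbor is short. Attach the long cell to one such neighbor.

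This forms groups of one, two, or three cells, with total lengths at most $\sigma$, $\sqrt2\sigma$, or $2\sqrt2\sigma$. In each case the average length is at most $\sigma$. The groups use at most two cells not contained in $I$, so

$$
|I|-2\sqrt r\le(N+2)\sigma.
$$

Thus $\liminf N\sqrt r\ge|I|/\sqrt{\max_Iv}$. Sum over a partition of $[\delta,1-\delta]$, refine the partition, and let $\delta\to0$. We obtain

$$
\liminf K\sqrt r\ge\int_0^1\frac{da}{\sqrt{a(1-a)}}=\pi.
$$

**Part (b), matching levels.** Fix $0<\delta<\pi/4$, and for large $K$ put $h=(\pi/2+2\delta)/(K-2)$. Split each of $[0,\delta]$ and $[\pi/2-\delta,\pi/2]$ into $\lceil2\delta/h\rceil$ equal pieces. Split the middle interval equally, so that there are $K+1$ pieces in total. The outer pieces have length at most $h/2$, and the middle pieces have length at most $h$. Take the endpoints of the pieces as the $\theta_k$.

Since $\ell_k=\int_{\theta_k}^{\theta_{k+1}}\sin2\theta\,d\theta$ and $\sqrt{v(\sin^2\theta)}=\frac12\sin2\theta$, the square root of an interior term in (a) is at most

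$$
2\Delta_k\,\frac{\max\sin2\theta}{\min\sin2\theta},
$$

with both extrema taken over $[\theta_k,\theta_{k+1}]$. On the outer pieces other than the first and last, the fraction is at most $2$ by concavity of the sine. On the middle pieces it is at most $1+2h/\sin2\delta$. The two tail terms are at most $\tan^2(h/2)$.

Hence $\sqrt r\le2h(1+o(1))$, and $\limsup K\sqrt r\le\pi+4\delta$. Let $\delta\to0$. ∎

### A.7 Proofs of Theorem 4 and Corollary 2

Almost surely, all labels lie in $(0,1)$. Given the first $n$ examples, the remaining scores and the test score are i.i.d. Their CDF $\Psi$ is continuous, because each $F_x$ is continuous and the score is strictly increasing in $y$.

**Calibration.** The rank $i$ of the test score among these $n+1$ scores is uniform, and $H[X](Y)\in[\frac{i-1}{n+1},\frac i{n+1}]$. This gives $\frac1{n+1}$-calibration, as in Marx et al.

**The first stage.** On $\mathbb R^m$ use the inner product $\langle u,u'\rangle=\frac1m\sum_ju_ju'_j$, with norm $|\cdot|_m$. For $z\in C$, let $G_z$ be the CDF with mass $1/m$ at each $z_j$. By (2), its CRPS at $y\in[0,1]$ is

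$$
\Lambda(z,y)=\frac2m\sum_j\rho_{\tau_j}(y-z_j)\in[0,1].
$$

Fix a round $t$, and abbreviate $z=z^t(X_t)$ and $a=a(X_t)$. We claim that $z-\epsilon g^t\in C$ for small $\epsilon>0$. Tied coordinates separate in the correct order, because $\tau_j$ increases with $j$. Coordinates at $0$ move up, and coordinates at $1$ move down. This proves the claim.

The variational inequality for the projection now gives $\langle g^t,a+b^t-z\rangle\ge0$. By convexity of the pinball loss,

$$
\Lambda(z,Y_t)-\Lambda(a,Y_t)\le2\langle g^t,z-a\rangle\le2\langle g^t,b^t\rangle
\le\frac{|b^t|_m^2-|b^{t+1}|_m^2}{\eta}+\eta.
$$

Summing over $t$,

$$
\sum_{t=1}^n\big[\Lambda(z^t(X_t),Y_t)-\Lambda(a(X_t),Y_t)\big]+\frac{|b^{n+1}|_m^2}\eta\le\eta n. \tag{11}
$$

Since $b^t$ depends only on earlier examples, taking expectations gives, for a fresh $(X,Y)$,

$$
\mathbb E\,\Lambda(z^J(X),Y)\le\mathbb E\,\Lambda(a(X),Y)+\eta. \tag{12}
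$$

The sum in (11) is also at least $-n$. Therefore $\bar g=\frac1n\sum_tg^t=-b^{n+1}/(\eta n)$ satisfies $|\bar g|_m^2\le2/(\eta n)$.

**Coverage after the first stage.** Let $c_j$ be the probability that $Y<z^J_j(X)$, given the first $n$ examples, and put $e_j=c_j-\tau_j$. Each $e_j-\bar g_j$ is an average of $n$ martingale differences with variance at most $\frac14$. Hence

$$
\mathbb E|e|_m^2\le\Big(\sqrt{\tfrac2{\eta n}}+\tfrac1{2\sqrt n}\Big)^2\le4n^{-3/4}. \tag{13}
$$

The $c_j$ are nondecreasing and lie in $[0,1]$. Suppose $e_j>0$. For $p\in[\tau_j,c_j]$ we have $\lceil mp\rceil\ge j$, so $e_{\lceil mp\rceil}\ge c_j-p-\frac1{2m}$. It follows that

$$
|e|_m^2=\int_0^1e_{\lceil mp\rceil}^2\,dp\ge\tfrac13\big(e_j-\tfrac1{2m}\big)_+^3.
$$

The case $e_j<0$ is symmetric. Thus

$$
\max_j|e_j|\le\big(3|e|_m^2\big)^{1/3}+\tfrac1{2m}. \tag{14}
$$

**The second stage.** By the definition of the score, $\Psi(\frac j{m+1})=c_j$, where we set $c_0=0$ and $c_{m+1}=1$. Suppose $y\in[0,1)$ and $G_{z^J(x)}(y)=i/m$. Then $\Psi(\varphi(x,J,y))\in[c_i,c_{i+1}]$, so it is within $\max_j|e_j|+\frac1{2m}$ of $i/m$.

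The map $q$ is uniformly within $\frac1{n+1}$ of the empirical CDF $\Psi_n$ of the held-out scores. The inequality $\Pr(\sup|\Psi_n-\Psi|>t)\le2\exp(-2nt^2)$ (Massart, 1990) gives $\mathbb E\sup|\Psi_n-\Psi|\le\sqrt{\pi/(2n)}$. Combining these facts with (13), (14), and Jensen's inequality,

$$
\mathbb E\sup_y\big|H[X](y)-G_{z^J(X)}(y)\big|\le12^{1/3}n^{-1/4}+\frac1m+\frac1{n+1}+\sqrt{\frac\pi{2n}}. \tag{15}
$$

If two CDFs supported on $[0,1]$ are uniformly within $\delta$, their CRPS values differ by at most $2\delta$. Also, $G_{a(x)}$ is uniformly within $\frac1{2m}$ of $A[x]$. So (12) and (15) give

$$
\mathrm{CRPS}(H)-\mathrm{CRPS}(A)\le\big(1+2\cdot12^{1/3}\big)n^{-1/4}+\frac3m+\frac2{n+1}+\sqrt{\frac{2\pi}n}\le13\,n^{-1/4}.\qquad∎
$$

*Proof of Corollary 2.* At Chebyshev levels every $\Delta_k$ equals $\Delta$. By (7),

$$
\frac{p_{k-1}+p_k}2=\alpha_k,\qquad p_k-p_{k-1}=\tan\Delta\,\sin(2k\Delta).
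$$

The quantile function of $A[x]$ equals $f_k(x)$ on $(p_{k-1},p_k]$, and $\rho_u$ is affine in $u$. Equation (2) therefore gives $\mathrm{CRPS}(A)=L(f)$. For the true quantiles, Proposition 1 gives $L^*\le\sec^2\Delta\cdot\mathrm{CRPS}^*$. Theorem 4 now gives the stated bound. The output depends on $x$ only through $f(x)$, so it is a wrapper. ∎
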